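# Realizable rate functions in quantum state estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which functions occur as large deviation rate functions of measurements on $N$ copies of a $d$-level system, when no symmetry is imposed. For lower semicontinuous functions that are convex in the estimate we give a complete answer. Such a function occurs if and only if it satisfies a plurisubharmonicity condition in the true state and one inequality involving the fidelity of two states. From this we derive the optimal exponent of every estimation problem with a convex loss, and a formula without regularization for the regularized measured Rényi divergence of any number of invertible states. We also show that one scheme can approach the relative entropy bound on a compact set of invertible states exactly when these states commute. In particular, Keyl's conjecture on lower semicontinuous rate functions is false.

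## 1 Introduction

A measurement on $N$ systems, each prepared in an unknown state $\rho$, returns an estimate $x$ of $\rho$ or of some of its properties. For a good measurement, wrong estimates are exponentially rare. The probability of an outcome near $x$ behaves like $e^{-NI(\rho,x)}$, and the *rate function* $I$ records the performance of the measurement for all states and all errors.

In classical statistics there is a best rate function. Bahadur's bound and Sanov's theorem identify it as the relative entropy, and decision problems on the exponential scale can be solved in terms of it [7, 19]. Keyl [14] showed that the quantum case is different. The relative entropy still bounds the rate function of every consistent scheme, but no scheme has it as its rate function. This raises the question of which rate functions exist. Keyl also pointed out the obstacle: it is easy to design a test for a single estimate, but one needs a way to assemble prescribed tests into one measurement [14, Section 5.4].

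Earlier results fall into three groups.

1. Rate functions have been computed for particular schemes: for pure states [9], the spectrum [15], the full density matrix [14], and moment maps [2].
2. Grootveld, Maloney, Pollack and Wu [8] proved that Keyl's scheme is optimal among covariant schemes.
3. Without covariance, one can do better at a prescribed point. Hayashi [10] showed this for one-parameter families in the limit of small errors. In [8] the relative entropy is approached at any given pair of states. Keyl conjectured that such an improvement is impossible for jointly lower semicontinuous rate functions, and [8] leaves this open.

These results do not determine which exponents, at different states and different estimates, can be attained together.

The aim of this paper is to determine this for all rate functions that are convex in the estimate. We find exactly two constraints. One is the maximum principle of complex analysis, a first trace of which is the Hardy space argument in [14, Section 5.4]. The other is that measurements cannot decrease fidelity. The main work is to construct an exactly normalized measurement from these two conditions. As a consequence, fidelity and complex interpolation give the sharp converse bound in every problem with a convex loss.

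Section 2 contains the definitions and Section 3 the results. The measurements are constructed in Section 4. Section 5 proves the upper bounds on rate functions, shows that they are attained, and treats the applications.

## 2 Basic definitions

The results from complex analysis that we use are stated in Appendix A.

### 2.1 Estimation schemes and rate functions

Let $\mathcal H=\mathbb C^d$ with $d\ge2$, let $\mathcal S$ be the set of density matrices, and let $X$ be a compact metric space of estimates. An *estimation scheme* is a sequence of POV measures $E_N$ on $X$ with values in $\mathcal B(\mathcal H^{\otimes N})$. The estimate has the distribution
$$\mu_{N,\rho}(\Delta)=\operatorname{tr}\bigl(\rho^{\otimes N}E_N(\Delta)\bigr).$$

**Definition 2.1.** A function $I:\mathcal S\times X\to[0,\infty]$, lower semicontinuous in $x$, is *realizable* if there is a scheme such that, for every $\rho$,
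$$\limsup_{N}\tfrac1N\ln\mu_{N,\rho}(\Delta)\le-\inf_{\Delta}I(\rho,\cdot)\quad\text{for closed }\Delta,$$
$$\liminf_{N}\tfrac1N\ln\mu_{N,\rho}(\Delta)\ge-\inf_{\Delta}I(\rho,\cdot)\quad\text{for open }\Delta.$$
If moreover $X=\mathcal S$ and $I$ vanishes exactly on the diagonal, then $I$ is called *admissible*, as in [14].

For such a scheme, Varadhan's theorem [7] states that
$$\lim_N\tfrac1N\ln\int e^{Nf}\,d\mu_{N,\rho}=\max_x\bigl(f(x)-I(\rho,x)\bigr)\qquad\text{for continuous }f. \tag{1}$$
We write the relative entropy and the fidelity as
$$S(\rho,\sigma)=\operatorname{tr}\sigma(\ln\sigma-\ln\rho),\qquad F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1^2 .$$

### 2.2 Purifications and profiles

Let $\mathcal K$ be the space of $d\times d$ matrices with $\langle z,w\rangle=\operatorname{tr}z^*w$. Each $z\ne0$ purifies the state $\rho_z=zz^*/\|z\|^2$. By Uhlmann's theorem, $F(\rho,\rho')$ is the maximum of $|\langle z,w\rangle|^2$ over unit vectors with $\rho_z=\rho$ and $\rho_w=\rho'$.

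Let $\mathbb P$ be the projective space of $\mathcal K$. We represent its points by unit vectors. It carries the invariant probability measure $dz$, the form $\omega=i\partial\bar\partial\ln\|z\|^2$, and the metric $\delta$ given by
$$\delta(z,w)^2=1-|\langle z,w\rangle|^2\le-\ln|\langle z,w\rangle|^2 . \tag{2}$$

**Definition 2.2.** A *profile* is a continuous function $\phi:\mathbb P\to[0,\infty)$ such that $\ln\|z\|^2-\phi(z)$ is plurisubharmonic on $\mathcal K\setminus\{0\}$. Equivalently, $i\partial\bar\partial\phi\le\omega$.

The profiles form a convex set containing $0$. An example is $q_y=\delta(y,\cdot)^2$. Indeed, $u=1-q_y$ satisfies $i\partial\bar\partial u\ge u\,i\partial\bar\partial\ln u=-u\omega\ge-\omega$ on the dense set where $u>0$.

## 3 Summary of main results

### 3.1 Realizable rate functions

**Theorem 3.1.** *Let $I:\mathcal S\times X\to[0,\infty]$ be jointly lower semicontinuous. If $I$ is realizable, it has the following two properties.*

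**(P)** *For each $x$, the function $z\mapsto\ln\|z\|^2-I(\rho_z,x)$ is plurisubharmonic on $\mathcal K\setminus\{0\}$, the constant $-\infty$ being allowed.*

**(F)** *For all $\rho,\rho'\in\mathcal S$,*
$$\min_{x\in X}\bigl(I(\rho,x)+I(\rho',x)\bigr)\le-\ln F(\rho,\rho').$$

*Conversely, (P) and (F) imply that $I$ is realizable in each of the following cases.*

*(a) $X$ is a convex subset of a Euclidean space and $I(\rho,\cdot)$ is convex for every $\rho$.*

*(b) $I$ is finite and continuous, and for every pair $\rho,\rho'$ the minimum in (F) is attained at only one point.*

The scheme we construct has exactly the rate function $I$, lower bounds included. Some hypothesis like (a) or (b) is needed, as Section 5.4 shows.

### 3.2 Convex loss functions

Fix invertible states $\rho_1,\dots,\rho_k$. For a probability vector $\alpha$ put
$$H_N(\alpha)=-\frac1N\ln\ \inf_{(E_y)}\ \sum_y\prod_{i=1}^k\operatorname{tr}(\rho_i^{\otimes N}E_y)^{\alpha_i},$$
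where $(E_y)$ runs over measurements on $\mathcal H^{\otimes N}$ with finitely many nonzero elements. The sequence $NH_N$ is superadditive, so $\lim H_N=\sup H_N$. Up to normalization, this limit is the regularized measured multivariate Rényi divergence. Mosonyi, Bunth and Vrana [16, Section VII] asked whether it has a closed form and an operational meaning. We give a variational formula and an operational meaning.

Let $\mathbb D$ be the unit disc, $\mathbb T$ its boundary, and $|\cdot|$ the normalized arc length. A *labelled disc* $(g,a)$ consists of a holomorphic map $g:\mathbb D\to\mathcal K$ with $\|g\|\le1$ and a measurable function $a:\mathbb T\to\{0,\dots,k\}$. For $i\ge1$ we require the boundary values to satisfy $gg^*\le\rho_i$ almost everywhere on $\{a=i\}$. For nonzero $\alpha\in[0,\infty)^k$ define
$$H(\alpha)=\inf\Bigl\{-\frac1\lambda\ln|\langle g(0),h(0)\rangle|^2\ :\ |\{a=i\}|+|\{b=i\}|\ge\lambda\alpha_i\ \text{ for }i=1,\dots,k\Bigr\}. \tag{3}$$
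The infimum is over $\lambda>0$ and pairs of labelled discs $(g,a)$ and $(h,b)$. By its definition, $H$ is nonnegative, increasing, and homogeneous of degree one in $\alpha$. Taking $g=h$ to be a small constant multiple of $\mathbb 1$ shows that it is finite.

**Theorem 3.2.** *For every probability vector $\alpha$ we have $\lim_N H_N(\alpha)=H(\alpha)$.*

The optimization in (3) is infinite-dimensional, but it involves only one copy of each state. For $k=2$ and $\alpha=(s,1-s)$ with $s\ge\frac12$, the limit is known to be the sandwiched quantity $-\ln\operatorname{tr}\bigl(\rho_2^{(1-s)/2s}\rho_1\rho_2^{(1-s)/2s}\bigr)^s$ [11].

Now let $\mathcal M\subset\mathcal S$ be compact, and let $X$ be a compact convex subset of a Euclidean space. Let the loss $L:\mathcal M\times X\to\mathbb R$ be continuous, and convex in $x$. The minimax risk on the exponential scale is
$$R_N=\inf_{E_N}\ \sup_{\rho\in\mathcal M}\int e^{NL(\rho,x)}\mu_{N,\rho}(dx).$$
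All POV measures compete here, and no large deviation principle is assumed.

**Theorem 3.3.** *Suppose that $\mathcal M=\mathcal S$, or that $\mathcal M$ consists of invertible states. Then*
$$\lim_N\frac1N\ln R_N=\sup\Bigl\{\min_{x\in X}\sum_i\alpha_iL(\rho_i,x)-H(\alpha)\Bigr\}, \tag{4}$$
*where the supremum is over finite families of invertible states $\rho_i\in\mathcal M$ and probability vectors $\alpha$.*

*For an arbitrary compact $\mathcal M$ the limit also exists. It is the infimum over $0<t<1$ of the values (4) obtained when each $\rho$ is replaced by $\rho^{(t)}=(1-t)\rho+t\mathbb 1/d$ and keeps its loss.*

For example, let $p:\mathcal M\to\mathbb R^n$ be a continuous parameter on a model as in (4), and take $L=c\,|x-p(\rho)|^2$. Then some scheme satisfies
$$\mu_{N,\rho}\{x:|x-p(\rho)|\ge\epsilon\}\le e^{-Nc\epsilon^2+o(N)},$$
uniformly in $\rho$ and $\epsilon$, if and only if $c\operatorname{Var}_\alpha(p)\le H(\alpha)$ for all priors $\alpha$ as above. Here $\operatorname{Var}_\alpha(p)$ is the total variance of $p$ under the prior.

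### 3.3 Optimal rate functions

Every admissible $I$ satisfies $I\le S$ [14, Theorem 3.3]. The next result says where this bound can be approached simultaneously.

**Theorem 3.4.** *For a compact set $\mathcal C$ of invertible states, the following are equivalent.*

1. *The states in $\mathcal C$ commute.*
2. *For each $\epsilon>0$ there is a continuous admissible $I$ with $I(\rho,\sigma)\ge S(\rho,\sigma)-\epsilon$ for all $\rho\in\mathcal C$ and all $\sigma\in\mathcal S$.*

**Corollary 3.5.** *The pointwise supremum of the continuous admissible rate functions is $S$ on all of $\mathcal S\times\mathcal S$. The set of admissible rate functions is not convex.*

Keyl conjectured that the supremum $\mathcal I^0_{\rm Id}$ of the lower semicontinuous admissible functions equals the rate function $\hat I$ of his scheme. The corollary gives $\mathcal I^0_{\rm Id}=S$ instead. For distinct non-orthogonal pure states, $S$ is infinite and $\hat I$ is finite.

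## 4 Observables with prescribed profiles

This section proves the sufficiency part of Theorem 3.1. We first find positive operators which have the required exponents and add up to $\mathbb 1$ with an exponentially small error. We then split the error into pieces, each dominated by one of these operators, and absorb the pieces.

Terms $o(N)$ are uniform in the points of $\mathbb P$. They may depend on the finitely many profiles and parameters fixed before $N\to\infty$.

### 4.1 Weighted norms

Let $\mathcal K_N\subset\mathcal K^{\otimes N}$ be the symmetric subspace. Its dimension is $d_N=e^{o(N)}$, and $d_N\int|z^{\otimes N}\rangle\langle z^{\otimes N}|\,dz=\mathbb 1$. To a vector $f\in\mathcal K_N$ and an operator $A$ on $\mathcal K_N$ we associate
$$f(z)=\langle f,z^{\otimes N}\rangle,\qquad A(z,w)=\langle w^{\otimes N},Az^{\otimes N}\rangle .$$
This identifies vectors with the holomorphic sections of $\mathcal O(N)$ on $\mathbb P$. It identifies operators with the holomorphic sections of $\mathcal O(N,N)$ on $\mathbb P\times\overline{\mathbb P}$, where the bar denotes the conjugate complex structure. For $A\ge0$ we have
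$$|A(z,w)|^2\le A(z,z)A(w,w). \tag{5}$$

On either manifold we denote the Fubini–Study form by $\omega$ and write $\|s\|_\psi^2=\int|s|^2e^{N\psi}$. For a profile $\phi$ we set $(\phi\oplus\phi)(z,w)=\phi(z)+\phi(w)$ and
$$T_\phi=d_N\int e^{N\phi(z)}|z^{\otimes N}\rangle\langle z^{\otimes N}|\,dz,\qquad B_\phi=T_\phi^{-1}.$$
Then $0\le B_\phi\le\mathbb 1$. Since $B_\phi(z,z)=\sup_f|f(z)|^2/\langle f,T_\phi f\rangle$, Theorem A.2 gives
$$B_\phi(z,z)=e^{-N\phi(z)+o(N)}. \tag{6}$$
If $A$ is Hermitian, the Hilbert–Schmidt norm of $T_\phi^{1/2}AT_\phi^{1/2}$ equals $d_N\|A\|_{\phi\oplus\phi}$. Hence
$$\pm A\le d_N\|A\|_{\phi\oplus\phi}\,B_\phi . \tag{7}$$

### 4.2 Splitting holomorphic sections

The following lemma is a holomorphic substitute for a partition of unity. Its proof adapts Hörmander's Koszul complex method [13].

**Lemma 4.1.** *Let $M$ be $\mathbb P$ or $\mathbb P\times\overline{\mathbb P}$. Let $\xi\mapsto\psi_\xi$ be a continuous map from $M$ to $C(M)$ with $i\partial\bar\partial\psi_\xi\le\omega$ for all $\xi$, and let $\eta>0$. There are points $\xi_1,\dots,\xi_n$ such that, for all large $N$, every holomorphic section $s$ of $\mathcal O(N)$, respectively $\mathcal O(N,N)$, is a sum of holomorphic sections $s_1,\dots,s_n$ with*
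$$\|s_j\|^2_{\psi_{\xi_j}}\le e^{\eta N}\int_M|s(\xi)|^2e^{N\psi_\xi(\xi)}\,d\xi . \tag{8}$$

*Proof.* Let $D=\dim_{\mathbb C}M$ and $\eta'=\eta/(2D+2)$. Cover $M$ by finitely many open sets $U_j\ni\xi_j$ with $\|\psi_\xi-\psi_{\xi_j}\|_\infty<\eta'$ for $\xi\in U_j$. Take a subordinate smooth partition of unity $\chi_j$.

Adjoin to the algebra of $(0,*)$-forms odd generators $e_1,\dots,e_n$ with $\bar\partial e_j=0$. Let $\iota$ be the odd derivation which annihilates forms and has $\iota e_j=1$. Then $\iota^2=0$ and $\iota\bar\partial=-\bar\partial\iota$. Put $\chi=\sum_j\chi_je_j$ and $c_p=s\,\chi(\bar\partial\chi)^p$. From $\iota\chi=1$ and $\iota\bar\partial\chi=0$ we get
$$\iota c_0=s,\qquad\bar\partial c_p=\iota c_{p+1},\qquad c_p=0\ \text{ for }p>D.$$

Set $b_p=0$ for $p>D$. For $p=D,\dots,1$ we solve
$$\bar\partial b_p=c_p+\iota b_{p+1}. \tag{9}$$
The right side is $\bar\partial$-closed, because (9) at level $p+1$ gives
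$$\bar\partial(c_p+\iota b_{p+1})=\iota c_{p+1}-\iota(c_{p+1}+\iota b_{p+2})=0.$$
We apply Theorem A.1 separately to the coefficient of each monomial $e_{j_0}\cdots e_{j_p}$, $j_0<\dots<j_p$, with the weight $\psi_{\xi_{j_0}}$. The same computation for $p=0$ shows that $c_0+\iota b_1=\sum_js_je_j$ has holomorphic coefficients. Applying $\iota$ gives $\sum_js_j=s$.

It remains to estimate the norms. Only monomials with $U_{j_0}\cap\dots\cap U_{j_p}\neq\emptyset$ occur, since this holds for $c_p$ and is preserved by $\iota$. The weights belonging to the indices of such a monomial differ by at most $2\eta'$ on all of $M$.

Each coefficient of $c_p$ is supported in the corresponding intersection. Its squared norm is therefore at most $Ce^{\eta'N}$ times the integral in (8), with $C$ independent of $N$. Each of the $D$ steps costs a further factor $Ce^{2\eta'N}$. The total factor is below $e^{\eta N}$ for large $N$. $\square$

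**Lemma 4.2.** *Let $\phi$ be a profile, $0<\epsilon<1$ and $\eta>0$. There is a finite set $Y\subset\mathbb P$ such that, for large $N$,*
$$B_{(1-\epsilon)\phi}\le e^{\eta N}\sum_{y\in Y}B_{(1-\epsilon)\phi+\epsilon q_y}.$$

*Proof.* Put $\psi=(1-\epsilon)\phi$ and $\psi_y=\psi+\epsilon q_y$, so that $\psi_y(y)=\psi(y)$. Lemma 4.1 provides a finite set $Y$ such that each $f$ with $\langle f,T_\psi f\rangle=1$ is a sum $\sum_{y\in Y}f_y$ with $\langle f_y,T_{\psi_y}f_y\rangle\le e^{\eta N/2}$. For any vector $v$ it follows that
$$|\langle f,v\rangle|^2\le|Y|\sum_y|\langle f_y,v\rangle|^2\le|Y|e^{\eta N/2}\sum_y\langle v,B_{\psi_y}v\rangle .$$
The supremum of the left side over $f$ is $\langle v,B_\psi v\rangle$. $\square$

### 4.3 Approximate normalization

Exponentially small errors require profiles which vanish on open sets. These can be obtained by an arbitrarily small change.

**Lemma 4.3.** *Let $\phi$ be a profile with $\phi(y)=0$, and let $\epsilon>0$. There is a profile $\phi'$ with $\|\phi'-\phi\|_\infty\le\epsilon$ which vanishes in a neighbourhood of $y$.*

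*Proof.* For small $t>0$, the function $(1-2t)\phi+tq_y$ is close to $\phi$ and has $y$ as its only zero. Smooth it by averaging over unitaries of $\mathcal K$ close to $\mathbb 1$. The minimum of the smoothed function is close to $0$ and is attained close to $y$. Subtract the minimum, and move a minimum point to $y$ by a unitary close to $\mathbb 1$. This gives a smooth $u\ge0$ with
$$u(y)=0,\qquad i\partial\bar\partial u\le(1-t)\omega,\qquad\|u-\phi\|_\infty\le\epsilon/2 .$$

Since $u$ is smooth and nonnegative, $i\partial u\wedge\bar\partial u\le Cu\,\omega$ for some $C$. Choose a smooth function $\kappa$ with $\kappa(0)=\kappa'(0)=0$, such that $\kappa''$ has compact support in $(0,\epsilon/2)$, has integral one, and satisfies $0\le\kappa''(s)\le t/(Cs)$. This is possible because $1/s$ is not integrable at $0$. Then
$$i\partial\bar\partial\,\kappa(u)=\kappa'(u)\,i\partial\bar\partial u+\kappa''(u)\,i\partial u\wedge\bar\partial u\le\omega .$$
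Also $\kappa\ge0$, $\kappa$ vanishes near $0$, and $|\kappa(s)-s|\le\epsilon/2$. Take $\phi'=\kappa(u)$. $\square$

For $0<r\le1$, call a finite set $\mathcal V$ of profiles *$r$-flat* if on each open ball of radius $r$ some member of $\mathcal V$ vanishes identically.

**Lemma 4.4.** *Let $\mathcal V$ be $r$-flat, let $0<\epsilon<1$, and put $c=\epsilon r^2/16$. Let $\psi$ be a profile with $\psi\ge\epsilon q_{y_0}$ for some $y_0$. Then there are positive operators $G_\phi$, $\phi\in\mathcal V$, with*
$$G_\phi(z,z)\le e^{-N\phi(z)+o(N)},\qquad\Bigl\|\mathbb 1-B_\psi-\sum_{\phi\in\mathcal V}G_\phi\Bigr\|\le e^{-cN+o(N)} .$$

The constant $c$ does not depend on $\psi$. This will be essential.

*Proof.* Write $(\mathbb 1-B_\psi)^{1/2}=\mathbb 1-W$, so that $0\le W\le B_\psi$. The vectors $f_y=(\mathbb 1-W)y^{\otimes N}$ have norm at most one and satisfy
$$\mathbb 1-B_\psi=d_N\int|f_y\rangle\langle f_y|\,dy .$$
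The triangle inequality gives
$$q_{y_0}(y)+q_{y_0}(z)\ge\tfrac12\delta(y,z)^2 . \tag{10}$$
We have $|f_y(z)|\le|\langle y,z\rangle|^N+|W(z,y)|$. Hence (2), (5), (6) and (10) imply
$$|f_y(z)|^2\le e^{-N\epsilon\,\delta(y,z)^2/2+o(N)} .$$
In particular $|f_y(z)|\le e^{-cN+o(N)}$ when $\delta(y,z)\ge r/2$.

Choose $\phi_y\in\mathcal V$ vanishing on the ball of radius $r$ about $y$, measurably in $y$. Let $\chi_y$ be a fixed smooth function of $q_y$ with values in $[0,1]$, equal to $1$ within distance $r/2$ of $y$ and supported in this ball. Let $v_y$ be the solution of $\bar\partial v_y=f_y\bar\partial\chi_y$ with the least norm $\|\cdot\|_{\phi_y}$. The weight vanishes on the support of $\chi_y$, so Theorem A.1 gives $\|v_y\|_{\phi_y}\le e^{-cN+o(N)}$.

The section $\tilde f_y=\chi_yf_y-v_y$ is holomorphic. Since $\phi_y\ge0$, it satisfies
$$\|\tilde f_y-f_y\|\le e^{-cN+o(N)},\qquad\|\tilde f_y\|_{\phi_y}\le e^{o(N)} .$$
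By Theorem A.2 the second bound implies $|\tilde f_y(z)|^2\le e^{-N\phi_y(z)+o(N)}$. The operators
$$G_\phi=d_N\int_{\{y:\ \phi_y=\phi\}}|\tilde f_y\rangle\langle\tilde f_y|\,dy$$
therefore have both required properties. $\square$

### 4.4 Exact normalization

The error in Lemma 4.4 cannot simply be added to one outcome, because $c$ is small and the exponents we want may be large. The fidelity condition allows us to distribute it without loss.

**Proposition 4.5.** *Let $\mathcal V$ be an $r$-flat set of profiles such that*
$$m(z,w):=\min_{\phi\in\mathcal V}\bigl(\phi(z)+\phi(w)\bigr)\le-\ln|\langle z,w\rangle|^2\qquad\text{for all }z,w\in\mathbb P. \tag{11}$$
*For each $0<\epsilon<1$ there is a finite list of profiles $\phi_j$, containing $\mathcal V$, with the following properties.*

1. *Each additional $\phi_j$ is a convex combination of members $\phi\in\mathcal V$ which satisfy $\phi(z)+\phi(w)<m(z,w)+\epsilon$ at one common pair $(z,w)$.*
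2. *For all large $N$ there are positive operators $E_j$ on $\mathcal K_N$ with $\sum_jE_j=\mathbb 1$ and*
$$\Bigl|\tfrac1N\ln E_j(z,z)+(1-\epsilon)\phi_j(z)\Bigr|\le\epsilon\qquad\text{for all }j,z.$$

*Proof.* Put $\theta=1-\epsilon$, $c=\epsilon r^2/16$ and $\eta=\epsilon c/8$.

*Step 1: the list.* The open sets $\{\phi\oplus\phi<m+\eta\}$, $\phi\in\mathcal V$, cover $\mathbb P\times\overline{\mathbb P}$. Take a subordinate partition of unity $(\lambda_\phi)$ and define
$$\phi^\xi=\sum_{\phi\in\mathcal V}\lambda_\phi(\xi)\,\phi,\qquad\psi_\xi=\theta\,(\phi^\xi\oplus\phi^\xi).$$
Then
$$\psi_\xi(\xi)\le\theta m(\xi)+\eta . \tag{12}$$
Lemma 4.1, applied to this family and to $\eta$, yields finitely many points $\xi$. Our list consists of the corresponding $\phi^\xi$ together with $\mathcal V$. It has property 1, and every member satisfies $\phi_j\oplus\phi_j\ge m$.

*Step 2: an approximate measurement.* For each $\phi_j$ take the set $Y_j$ of Lemma 4.2. Let $K$ be the number of pairs $(j,y)$ with $y\in Y_j$, and set
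$$A_j=\frac1K\sum_{y\in Y_j}B_{\theta\phi_j+\epsilon q_y}\ \ge\ \frac{e^{-\eta N}}K\,B_{\theta\phi_j}. \tag{13}$$
Apply Lemma 4.4 to each of the $K$ profiles $\theta\phi_j+\epsilon q_y$ and average the results. We obtain
$$\mathbb 1=\sum_j(A_j+G_j)+Z,\qquad\|Z\|\le e^{-cN+o(N)}. \tag{14}$$
Here $G_j\ge0$ and $G_j(z,z)\le e^{-N\phi_j(z)+o(N)}$, with $G_j=0$ for the additional profiles.

*Step 3: the kernel of the error.* We claim that
$$|Z(z,w)|^2\le e^{-N(\theta m(z,w)+\epsilon c)+o(N)} . \tag{15}$$
If $m(z,w)\le c$, this follows from the norm bound in (14), because $2c\ge\theta m+\epsilon c$.

Suppose that $m(z,w)>c$. Then $\delta(z,w)\ge r$ by flatness, and we bound the terms of $Z=\mathbb 1-\sum_j(A_j+G_j)$ separately.

- By (11) and (5), the kernels of $\mathbb 1$ and of $G_j$ have squared modulus at most $e^{-Nm+o(N)}$. Here $m\ge\theta m+\epsilon c$.
- By (5), (6) and (10), the kernel of $B_{\theta\phi_j+\epsilon q_y}$ has squared modulus at most $e^{-N(\theta m+\epsilon r^2/2)+o(N)}$. Here $r^2/2\ge c$.

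This proves (15).

*Step 4: absorbing the error.* Since $\epsilon c=8\eta$, the bounds (12) and (15) give
$$\int|Z(\xi)|^2e^{N\psi_\xi(\xi)}\,d\xi\le e^{-7\eta N+o(N)} .$$
By the choice of the points in Step 1 we can write $Z=\sum_jZ_j$ with
$$\|Z_j\|_{\theta\phi_j\oplus\theta\phi_j}\le e^{-3\eta N+o(N)},$$
where $Z_j=0$ for the members of $\mathcal V$. The operator $Z$ is Hermitian and the weights are symmetric in $z,w$. We may therefore replace each $Z_j$ by its Hermitian part. Now (7) and (13) give
$$\pm Z_j\le e^{-3\eta N+o(N)}B_{\theta\phi_j}\le e^{-2\eta N+o(N)}A_j\le\tfrac12A_j$$
for large $N$.

The operators $E_j=A_j+G_j+Z_j$ add up to $\mathbb 1$ and satisfy $\frac12A_j\le E_j\le\frac32A_j+G_j$. They are therefore positive, and (6) and (13) give
$$e^{-N(\theta\phi_j(z)+\eta)+o(N)}\le E_j(z,z)\le e^{-N\theta\phi_j(z)+o(N)} .$$
Since $\eta<\epsilon$, property 2 follows. $\square$

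### 4.5 Proof of Theorem 3.1: sufficiency

We need two more lemmas. The first returns from purifications to mixed states. It is a form of the reduction used in [17].

**Lemma 4.6.** *For every measurement $(E_j)$ on $\mathcal K_N$ there is a measurement $(E_j')$ on $\mathcal H^{\otimes N}$ with*
$$\operatorname{tr}(\rho_z^{\otimes N}E_j')=\int_{\mathrm U(d)}E_j(zV,zV)\,dV\qquad\text{for }\|z\|=1 .$$

*Proof.* Inside $\mathcal K^{\otimes N}=\mathcal B(\mathcal H^{\otimes N})$, the space $\mathcal K_N$ is the $*$-algebra of permutation invariant operators. It is spanned by the unitaries $V^{\otimes N}$. Average $E_j$ over conjugation by the right multiplications with these unitaries. The result commutes with all right multiplications, so it is left multiplication by some $E'_j\in\mathcal K_N$. Left multiplication is a faithful unital $*$-representation, so $(E_j')$ is a measurement. Finally, $\langle z^{\otimes N},E_j'z^{\otimes N}\rangle=\operatorname{tr}(\rho_z^{\otimes N}E'_j)$. $\square$

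**Lemma 4.7.** *Let $J:\mathcal S\times X\to[0,\infty)$ be continuous. The largest plurisubharmonic minorant of $\ln\|z\|^2-J(\rho_z,x)$ has the form $\ln\|z\|^2-\overline J(\rho_z,x)$. The function $\overline J\ge J$ is continuous, and it is convex in $x$ if $J$ is.*

*Proof.* The function $\ln\|z\|^2-\max J$ is a plurisubharmonic minorant. The upper regularization of the supremum of all such minorants is again one, because $J$ is continuous. So a largest minorant $u_x$ exists. Maximality gives $u_x(\lambda zV)=u_x(z)+\ln|\lambda|^2$ for $\lambda\ne0$ and $V\in\mathrm U(d)$, which is the asserted form.

On continuous functions on $\mathbb P$, passing to this envelope is a contraction for the supremum norm. It also commutes with the unitary group of $\mathcal K$, which acts transitively. Hence $\overline J$ inherits uniform continuity in both variables. Convexity follows because convex combinations of plurisubharmonic functions are plurisubharmonic. $\square$

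Now assume (P), (F), and either (a) or (b).

*Step 1.* Suppose first that $I$ is finite and continuous. We show that for each $\gamma>0$ there are finitely many points $x_j$ and, for all large $N$, a measurement $(E'_j)$ on $\mathcal H^{\otimes N}$ with two properties. First,
$$\operatorname{tr}(\rho^{\otimes N}E'_j)\le e^{-N(I(\rho,x_j)-\gamma)}\qquad\text{for all }j,\rho. \tag{16}$$
Second, each $x\in X$ lies within distance $\gamma$ of some $x_j$ with
$$\operatorname{tr}(\rho^{\otimes N}E'_j)\ge e^{-N(I(\rho,x)+\gamma)}\qquad\text{for all }\rho. \tag{17}$$

By (P), the functions $I_x(z)=I(\rho_z,x)$ are profiles. By (F),
$$\min_x\bigl(I_x(z)+I_x(w)\bigr)\le-\ln|\langle z,w\rangle|^2 .$$
In particular, every point of $\mathbb P$ is a zero of some $I_x$. Fix a small $\epsilon>0$. Lemma 4.3 and compactness provide an $r$-flat set, for some $r>0$, each of whose members is within $\epsilon$ of some $I_x$.

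Choose a finite set $X_0\subset X$ such that each $x$ lies within distance $\epsilon$ of some $x'\in X_0$ with $\|I_x-I_{x'}\|_\infty\le\epsilon r^2/2$. Add the profiles $I_{x'}$, $x'\in X_0$, to the flat set, and divide all members by $1+\epsilon$. Call the result $\mathcal V$.

This set satisfies (11). If $\delta(z,w)<r$, then $m(z,w)=0$. Otherwise (2) gives
$$(1+\epsilon)\,m(z,w)\le-\ln|\langle z,w\rangle|^2+\epsilon r^2\le-(1+\epsilon)\ln|\langle z,w\rangle|^2 .$$

Apply Proposition 4.5. Each member of $\mathcal V$ is within $O(\epsilon)$ of the profile $I_x$ from which it came, and we assign to it the estimate $x$. Each additional $\phi_j$ is within $O(\epsilon)$ of a convex combination $\sum_lt_lI_{x^{(l)}}$. Here all the $x^{(l)}$ minimize one and the same function $I(\rho_z,\cdot)+I(\rho_w,\cdot)$ up to $O(\epsilon)$.

- In case (a), assign the estimate $x_j=\sum_lt_lx^{(l)}$.
- In case (b), assign $x_j=x^{(1)}$. By compactness and uniqueness of the minimizer, the diameter of the set of such approximate minimizers tends to $0$ with $\epsilon$, uniformly in $z,w$.

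In both cases $\phi_j\ge I_{x_j}-o(1)$ uniformly as $\epsilon\to0$. For small $\epsilon$, the quantities $E_j(z,z)$ therefore obey the bounds (16) and (17) with $\rho=\rho_z$, where (17) uses the estimates in $X_0$. These bounds depend on $z$ only through $\rho_z$, so Lemma 4.6 transfers them to $\mathcal H^{\otimes N}$.

*Step 2.* We write a general $I$ as an increasing limit of functions $I^{(k)}$ to which Step 1 applies. In case (b), take $I^{(k)}=I$.

In case (a), let $t<I(\rho_0,x_0)$. There is an affine function $\ell$ with $\ell(x_0)>t$ and $\ell<I(\rho_0,\cdot)$ on $X$. By lower semicontinuity and compactness, $\ell<I(\rho,\cdot)$ for all $\rho$ near $\rho_0$. For a suitable continuous cutoff $\chi$ with $\chi(\rho_0)=1$, the function $\chi(\rho)\max(\ell(x),0)$ thus lies below $I$.

Hence $I$ is the supremum of such functions, and countably many suffice by Lindelöf's theorem. Their finite maxima give continuous functions $J_k\uparrow I$ which are convex in $x$. Put $I^{(k)}=\overline{J_k}$. Property (P) of $I$ gives $J_k\le I^{(k)}\le I$. So $I^{(k)}\uparrow I$, and each $I^{(k)}$ satisfies (P), (F) and (a).

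*Step 3.* Apply Step 1 to $I^{(k)}$ with $\gamma=1/k$. Use the resulting measurement for $N_k\le N<N_{k+1}$, where $N_k$ is increasing, is large enough for Step 1, and exceeds the number of outcomes. For closed $\Delta$, (16) gives
$$\mu_{N,\rho}(\Delta)\le N\exp\bigl(-N(\min\nolimits_\Delta I^{(k)}(\rho,\cdot)-1/k)\bigr),$$
and these minima increase to $\min_\Delta I(\rho,\cdot)$ by compactness. For open $\Delta$ and $x\in\Delta$, (17) gives $\mu_{N,\rho}(\Delta)\ge e^{-N(I(\rho,x)+1/k)}$ for large $k$. Thus $I$ is realizable. $\square$

## 5 Upper bounds

### 5.1 Proof of Theorem 3.1: necessity

Let $(E_N)$ realize $I$. Fix $x_0\in X$ and $k>0$, and put $A_N=\int e^{-Nk\operatorname{dist}(x,x_0)}E_N(dx)$. The functions $\frac1N\ln\|A_N^{1/2}z^{\otimes N}\|^2$ are plurisubharmonic and at most $\ln\|z\|^2$. By (1) they converge pointwise to
$$\ln\|z\|^2-\min_x\bigl(I(\rho_z,x)+k\operatorname{dist}(x,x_0)\bigr).$$
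This limit is upper semicontinuous because $I$ is jointly lower semicontinuous. It inherits the sub-mean value inequality by Fatou's lemma, so it is plurisubharmonic. As $k\to\infty$ it decreases to $\ln\|z\|^2-I(\rho_z,x_0)$. This proves (P).

For a finite Borel partition $(\Delta_j)$ of $X$, monotonicity of the fidelity gives
$$F(\rho,\rho')^{N/2}\le\sum_j\bigl(\mu_{N,\rho}(\Delta_j)\,\mu_{N,\rho'}(\Delta_j)\bigr)^{1/2}.$$
By the large deviation upper bound, some $j$ satisfies
$$\min_{\overline{\Delta_j}}I(\rho,\cdot)+\min_{\overline{\Delta_j}}I(\rho',\cdot)\le-\ln F(\rho,\rho').$$
Let the mesh of the partition tend to zero. Compactness and lower semicontinuity give (F). $\square$

### 5.2 Analytic discs

Fix invertible states $\rho_1,\dots,\rho_k$ and continuous convex functions $L_1,\dots,L_k$ on a compact convex set $X$. We begin with the converse bounds. The first is a complex interpolation argument, in the spirit of Beigi's treatment of two states [1].

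**Lemma 5.1.** *For each probability vector $\alpha$ we have $H_N(\alpha)\le H(\alpha)$. Moreover, every POV measure $E_N$ on $X$ satisfies*
$$\max_i\frac1N\ln\int e^{NL_i}\,d\mu_{N,\rho_i}\ge\min_x\sum_i\alpha_iL_i(x)-H_N(\alpha). \tag{18}$$

*Proof.* Let $(E_y)$ have $n$ outcomes with probabilities $p_i(y)=\operatorname{tr}(\rho_i^{\otimes N}E_y)$, and put $Q=\sum_y\prod_ip_i(y)^{\alpha_i}$. For a labelled disc $(g,a)$, the sub-mean value inequality gives
$$\ln\|E_y^{1/2}g(0)^{\otimes N}\|^2\le\sum_{i\ge1}|\{a=i\}|\ln p_i(y).$$
If $(g,a)$, $(h,b)$ and $\lambda$ are feasible in (3), the Cauchy–Schwarz inequality now yields
$$|\langle g(0),h(0)\rangle|^N\le\sum_y\prod_ip_i(y)^{\lambda\alpha_i/2}\le n\,Q^{\lambda/2}.$$

Apply this to the measurement which repeats $(E_y)$ on $l$ blocks and records only the frequencies of the outcomes. It has at most $(l+1)^n$ outcomes, and $Q$ becomes $Q^l$. Letting $l\to\infty$ removes the factor $n$, and $H_N\le H$ follows.

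For finitely many estimates $x_y$, Hölder's inequality gives
$$\prod_i\Bigl(\sum_yp_i(y)e^{NL_i(x_y)}\Bigr)^{\alpha_i}\ge Q\exp\Bigl(N\min_x\sum_i\alpha_iL_i(x)\Bigr).$$
This implies (18). The general case follows by partitioning $X$ into small cells. $\square$

To show that these bounds are attained, put $L_0=0$, $\nu_0(z)=\|z\|$, and $\nu_i(z)=\|\rho_i^{-1/2}z\|_{\rm op}$ for $i\ge1$. For $i\ge1$ we have $zz^*\le\nu_i(z)^2\rho_i$, and so $\nu_i\ge\nu_0$. Define $J$ by
$$\ln\|z\|^2-J(\rho_z,x)=\varphi_x(z):=\min_{0\le i\le k}\bigl(\ln\nu_i(z)^2-L_i(x)\bigr). \tag{19}$$
The function $J$ is continuous, nonnegative and convex in $x$, and $J(\rho_i,\cdot)\ge L_i$.

**Proposition 5.2.** *Suppose that $\min_x\sum_i\alpha_iL_i(x)\le H(\alpha)$ for all probability vectors $\alpha$. Then $\overline J$ satisfies (F). Consequently, some scheme satisfies $\int e^{NL_i}d\mu_{N,\rho_i}\le e^{o(N)}$ for all $i$.*

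*Proof.* The last statement follows from the first by Theorem 3.1 and (1). Suppose that (F) fails. By Uhlmann's theorem there are unit vectors $z,w$ such that $\ell=\ln|\langle z,w\rangle|^2$ is finite and
$$-\overline J(\rho_z,x)-\overline J(\rho_w,x)<\ell\qquad\text{for all }x.$$

*Step 1: discs for each estimate.* Fix $x$. Theorem A.3 provides maps $g,h$, holomorphic near $\overline{\mathbb D}$, with $g(0)=z$, $h(0)=w$ and $\int_{\mathbb T}(\varphi_x\circ g+\varphi_x\circ h)<\ell$. By Fatou's lemma this inequality survives a small dilation, so we may assume that $g$ and $h$ have no zeros on $\mathbb T$. There are then step functions $a,b:\mathbb T\to\{0,\dots,k\}$ such that
$$\Lambda(x')=\int_{\mathbb T}\bigl(\ln\nu_a(g)^2+\ln\nu_b(h)^2-L_a(x')-L_b(x')\bigr) \tag{20}$$
is less than $\ell$ at $x'=x$.

The function $\Lambda$ is continuous and concave. By compactness, finitely many such quadruples $(g_j,a_j,h_j,b_j)$ suffice to have $\min_j\Lambda_j<\ell$ on $X$. By the minimax theorem, some convex combination satisfies $\max_X\sum_jt_j\Lambda_j<\ell$.

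*Step 2: one pair of discs for all estimates.* We merge the discs by a device of the kind used for Jensen measures [4]. Divide $\mathbb T$ into arcs $\Gamma_j$ of length $t_j$. Let $O_j$ be an outer function with modulus $1$ on $\Gamma_j$ and modulus $\epsilon<1$ elsewhere. Put $\beta_j(\zeta)=\zeta^lO_j(\zeta)$ with $l\ge1$, and define
$$g=z+\sum_j(g_j\circ\beta_j-z),\qquad a=a_j\circ\beta_j\ \text{ on }\Gamma_j .$$
Define $h$ and $b$ in the same way. These maps are bounded and holomorphic, with $g(0)=z$ and $h(0)=w$. On $\Gamma_j$ we have $g=g_j\circ\beta_j+O(\epsilon)$ uniformly in $l$, and likewise for $h$.

By the Riemann–Lebesgue lemma, $\int_{\Gamma_j}\beta_j^n\to0$ as $l\to\infty$ for each integer $n\ne0$. So the image under $\beta_j$ of arc length on $\Gamma_j$ converges weakly to $t_j$ times arc length on $\mathbb T$. The integrand of $\Lambda_j$ is bounded and piecewise continuous, and it depends on $x'$ only through the finitely many bounded functions $L_i$.

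For small $\epsilon$ and large $l$, the function (20) of the merged quadruple is therefore uniformly close to $\sum_jt_j\Lambda_j$. In particular it is less than $\ell$ on all of $X$.

*Step 3: normalization.* The functions $\nu_a(g)$ and $\nu_b(h)$ are bounded above and away from zero on $\mathbb T$. Divide $g$ and $h$ by outer functions with these moduli. This gives labelled discs $(\tilde g,a)$ and $(\tilde h,b)$ with
$$\ln|\langle\tilde g(0),\tilde h(0)\rangle|^2=\ell-\int_{\mathbb T}\bigl(\ln\nu_a(g)^2+\ln\nu_b(h)^2\bigr).$$
With $\alpha_i=|\{a=i\}|+|\{b=i\}|$ for $i\ge1$, the inequality $\Lambda<\ell$ becomes
$$-\ln|\langle\tilde g(0),\tilde h(0)\rangle|^2<\min_x\sum_{i\ge1}\alpha_iL_i(x).$$
The left side is nonnegative, so $\alpha\neq0$. By (3) the left side is then at least $H(\alpha)$. Since $H$ is homogeneous, this contradicts the hypothesis. $\square$

*Proof of Theorem 3.2.* States of weight zero affect neither side, so assume that all $\alpha_i>0$. Take
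$$X=\Bigl\{x\in[0,\infty)^k:\sum_i\alpha_ix_i=H(\alpha)\Bigr\},\qquad L_i(x)=x_i .$$
For a probability vector $\alpha'$ put $t=\min_i\alpha'_i/\alpha_i$. Then $\min_x\sum_i\alpha_i'x_i=tH(\alpha)\le H(\alpha')$, because $\alpha'\ge t\alpha$. So Proposition 5.2 applies, and (18) gives $H(\alpha)-H_N(\alpha)\le o(1)$. The reverse inequality is in Lemma 5.1. $\square$

*Proof of Theorem 3.3.* Let $v$ be the right side of (4). Lemma 5.1 gives $\frac1N\ln R_N\ge v$.

Fix $\epsilon>0$. For each invertible $\rho'\in\mathcal M$, consider the set of $\rho\in\mathcal M$ with $\rho<e^\epsilon\rho'$ and $\|L(\rho,\cdot)-L(\rho',\cdot)\|_\infty<\epsilon$. These open sets cover $\mathcal M$: take $\rho'=\rho$ if $\rho$ is invertible, and $\rho'=\rho^{(t)}$ with small $t$ otherwise. Choose a finite subcover, belonging to $\rho_1,\dots,\rho_k$.

Proposition 5.2 applies to $L_i=L(\rho_i,\cdot)-v$. On the $i$-th set of the cover we have $\mu_{N,\rho}\le e^{N\epsilon}\mu_{N,\rho_i}$. Hence $R_N\le e^{N(v+2\epsilon)+o(N)}$, which proves (4).

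Now let $\mathcal M$ be arbitrary. Measure two blocks separately and average the two estimates, weighted by block length. Convexity of $L$ gives $R_{N+N'}\le R_NR_{N'}$, so the limit exists and equals $\inf_N\frac1N\ln R_N$. Let $R_N^{(t)}$ be the risk of the depolarized model. Depolarization is a channel, so $R_N^{(t)}\ge R_N$. For fixed $N$ we also have $R_N^{(t)}\to R_N$ as $t\to0$. Exchanging the infima over $N$ and $t$ proves the last statement. $\square$

### 5.3 Relative entropy

We use the Gibbs variational principle in the form
$$\min_\sigma\sum_i\alpha_iS(\rho_i,\sigma)=-\ln\operatorname{tr}\exp\sum_i\alpha_i\ln\rho_i . \tag{21}$$
We also note that every realizable $I$ satisfies
$$\rho\le e^\epsilon\rho'\ \Longrightarrow\ I(\rho,\cdot)\ge I(\rho',\cdot)-\epsilon, \tag{22}$$
because $\mu_{N,\rho}\le e^{N\epsilon}\mu_{N,\rho'}$.

*Proof of Theorem 3.4.* Assume statement 2, and let $\rho,\rho'\in\mathcal C$. Letting $\epsilon\to0$ in (F), and using (21) and the Golden–Thompson inequality, we get
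$$\|\sqrt\rho\sqrt{\rho'}\|_1\le\operatorname{tr}e^{(\ln\rho+\ln\rho')/2}\le\operatorname{tr}\sqrt\rho\sqrt{\rho'} .$$
Hence $\sqrt\rho\sqrt{\rho'}$ is positive, and the two states commute.

Now assume statement 1. By (22) and the uniform continuity of $S$ on $\mathcal C\times\mathcal S$, it suffices to treat a finite set $\{\rho_1,\dots,\rho_k\}$. Define $J$ by (19) with $X=\mathcal S$ and $L_i=S(\rho_i,\cdot)$. Measuring in a common eigenbasis shows that (21) is at most $H_1(\alpha)\le H(\alpha)$. So $\overline J$ satisfies (F). It remains to modify it so that it vanishes exactly on the diagonal.

We first show that $\overline J(\sigma,\sigma)=0$, with a test familiar from proofs of the quantum Stein lemma. In the common eigenbasis, let $P_n$ project onto the strings of length $n$ whose letter frequencies are within $n^{-1/4}$ of the diagonal of $\sigma$. Define $\Pi_n$ in the same way in an eigenbasis of $\sigma$, and put $A_n=P_n\Pi_nP_n$. Then $\operatorname{tr}(\sigma^{\otimes n}A_n)\to1$, while
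$$\operatorname{tr}(\rho_i^{\otimes n}A_n)\le\|P_n\rho_i^{\otimes n}P_n\|_{\rm op}\operatorname{tr}\Pi_n\le e^{-nS(\rho_i,\sigma)+o(n)} .$$
Since $zz^*\le\nu_i(z)^2\rho_i$, the plurisubharmonic function $\frac1n\ln\|A_n^{1/2}z^{\otimes n}\|^2$ is at most $\varphi_\sigma+o(1)$. At $z=\sqrt\sigma$ it tends to $0$. Thus $\overline J(\sigma,\sigma)=0$.

Next put $J_\epsilon=\max(J-\epsilon,0)$, with $0<\epsilon<1$. Lemma 4.3 gives a profile within $\epsilon/2$ of $z\mapsto\overline J(\rho_z,\sigma)$ which vanishes near $\sqrt\sigma$. For $\sigma'$ near $\sigma$ this profile dominates $J_\epsilon(\rho_z,\sigma')$, and hence also $\overline{J_\epsilon}(\rho_z,\sigma')$. So $\overline{J_\epsilon}$ vanishes on a neighbourhood $U$ of the diagonal. It satisfies (F) because $\overline{J_\epsilon}\le\overline J$.

Finally, set
$$I(\rho,\sigma)=(1-\epsilon)\overline{J_\epsilon}(\rho,\sigma)+t\operatorname{tr}(\rho-\sigma)^2 .$$
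This function is continuous, convex in $\sigma$, and zero exactly on the diagonal. The last term is smooth on $\mathbb P\times\mathcal S$, so (P) holds for small $t>0$.

To check (F) for $(\rho',\rho)\in U$, take $\sigma=\rho$ and use $\frac14\|\rho-\rho'\|_1^2\le1-F\le-\ln F$. Outside $U$, the function $-\ln F$ is bounded below by a positive constant. There the margin $-\epsilon\ln F$ covers the additional term if $t$ is small.

By Theorem 3.1, $I$ is admissible. It satisfies $I(\rho_i,\cdot)\ge(1-\epsilon)(S(\rho_i,\cdot)-\epsilon)$. Since $S(\rho_i,\cdot)$ is bounded and $\epsilon$ is arbitrary, statement 2 follows. $\square$

*Proof of Corollary 3.5.* Let $\rho$ be any state. Apply Theorem 3.4 to $\mathcal C=\{\rho^{(t)}\}$ with $\epsilon=t$. By (22) the resulting function satisfies
$$I(\rho,\sigma)\ge S(\rho^{(t)},\sigma)-t+\ln(1-t)\qquad\text{for all }\sigma . \tag{23}$$
Let $t\to0$. Lower semicontinuity of $S$ and Keyl's bound $I\le S$ give the first statement.

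For the second, take distinct non-orthogonal pure states $\rho_1,\rho_2$, with admissible functions $I_1,I_2$ as in (23). The sum $S(\rho_1,\sigma)+S(\rho_2,\sigma)$ is infinite for all $\sigma$. By lower semicontinuity and compactness,
$$\min_\sigma\bigl(I_1(\rho_1,\sigma)+I_2(\rho_2,\sigma)\bigr)\to\infty\qquad\text{as }t\to0 .$$
Since $F(\rho_1,\rho_2)>0$, the mean $\frac12(I_1+I_2)$ violates (F) for small $t$. $\square$

This mean satisfies (P), is convex in $\sigma$, and vanishes exactly on the diagonal. So (F) is an independent constraint even for consistent estimation of the full state.

### 5.4 Beyond convexity

We close with an example showing that (P) and (F) alone are not sufficient. Let $d=2$ and $X=\{0,1,2\}$. For $j=0,1$ put
$$I(\rho,j)=\begin{cases}-\frac12\ln(4\rho_{00}\rho_{11})&\text{if }\rho_{jj}<\frac12,\\ 0&\text{otherwise.}\end{cases}$$
This is the rate function of a majority vote in the standard basis. Add the third value $I(\rho,2)=-\ln\langle+|\rho|+\rangle$, where $|+\rangle=(1,1)/\sqrt2$. Then (P) and (F) hold.

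Suppose that $(E_N)$ realizes $I$. With $v_t=(1,t)$ and $w_t=(\bar t,1)$, consider the polynomials
$$g_N(t)=\langle w_t^{\otimes N},E_N(\{2\})v_t^{\otimes N}\rangle$$
and put $u=\limsup_N\frac1N\ln|g_N|$. The Cauchy–Schwarz inequality gives $u(t)\le\ln(|1+t|^2/2)$, and the large deviation lower bound gives equality at $t=1$.

On the other hand,
$$g_N(t)=(2t)^N-\sum_{j=0,1}\langle w_t^{\otimes N},E_N(\{j\})v_t^{\otimes N}\rangle .$$
As $t\to0$, the rate of outcome $0$ in the state given by $w_t$ tends to infinity, and so does the rate of outcome $1$ in the state given by $v_t$. Hence $u(t)\to-\infty$, and the upper bound on $u$ is strict on an arc of the circle $|t-1|=1$. That bound is harmonic on the enclosed disc. The sub-mean value inequality and Fatou's lemma now give $u(1)<\ln2$, a contradiction.

We do not know a characterization that covers all non-convex rate functions. Keyl's $\hat I$, for instance, is realizable but satisfies neither (a) nor (b).

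## A Some material from complex analysis

We use the notation of Section 4.1.

**Theorem A.1** (Hörmander [12], Demailly [5, 6]). *Let $M$ be $\mathbb P$ or $\mathbb P\times\overline{\mathbb P}$, let $\psi$ be continuous with $i\partial\bar\partial\psi\le\omega$, and let $p\ge1$. Every $\bar\partial$-closed, square integrable $(0,p)$-form $\beta$ with values in $\mathcal O(N)$, respectively $\mathcal O(N,N)$, can be written as $\bar\partial\gamma$ with $\|\gamma\|_\psi\le C\|\beta\|_\psi$. The constant $C$ depends only on $d$.*

This is the $L^2$ estimate for forms with values in the canonical bundle $K_M$ twisted by a positive line bundle. The twist is our bundle tensored with $K_M^{-1}$. With the weight $e^{N\psi}$, its curvature is $N(\omega-i\partial\bar\partial\psi)+d^2\omega\ge d^2\omega$.

**Theorem A.2** (Tian [20], Bouche [3]). *For each profile $\phi$, uniformly in $z\in\mathbb P$,*
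$$\sup_{0\ne f\in\mathcal K_N}\frac{|f(z)|^2}{\|f\|_\phi^2}=e^{-N\phi(z)+o(N)} .$$

For smooth $\phi$ with $i\partial\bar\partial\phi<\omega$, this is a weak form of the cited Bergman kernel asymptotics. Every profile is a uniform limit of such functions, by scaling and averaging over unitaries. Changing $\phi$ by at most $\eta$ changes the left side by a factor of at most $e^{\eta N}$, so the statement extends to all profiles.

**Theorem A.3** (Poletsky [18]). *Let $\varphi:\mathbb C^n\to[-\infty,\infty)$ be upper semicontinuous. Its largest plurisubharmonic minorant takes at $z$ the value $\inf\int_{\mathbb T}\varphi\circ g$. The infimum is over maps $g$ holomorphic near $\overline{\mathbb D}$ with $g(0)=z$.*

We apply this to $\varphi_x$ with $\varphi_x(0)=-\infty$. Plurisubharmonic minorants on $\mathcal K\setminus\{0\}$ extend to $\mathcal K$ with the value $-\infty$ at the origin, so the envelope is the one in Lemma 4.7.
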